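# THE PRICE OF MONOTONICITY IN THE CLASSIFICATION OF A MIXTURE OF TWO COMPONENTS WITH VARYING CONCENTRATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is called monotone if raising the concentration of the first component for a member of the learning sample never moves a point from the first class to the second. We study the minimax excess risk of such classifiers on a cube in $\mathbf R^d$. The concentrations are independent with a known common law, the sample is recorded in a larger cube, the densities are bounded, and their weighted difference has smoothness $\beta$. No margin condition is imposed. For $d\le3$ and every finite $\beta$, we prove that monotone classifiers attain the unrestricted minimax rate $N^{-\beta/(2\beta+d)}$ up to a logarithmic factor. For $\beta=\infty$ and every $d$, their minimax risk is

$$N^{-\rho_d+o(1)},\qquad \rho_d=\min\left\{\frac12,\ \frac6{d+9},\ \frac4{d+4}\right\},$$

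while the unrestricted risk is $N^{-1/2+o(1)}$. For $d\le2$, the Epanechnikov kernel with a pointwise bandwidth attains the minimax rate, up to a logarithmic factor, for all finite $\beta$ simultaneously. The results also hold for labelled samples.

2020 *Mathematics Subject Classification.* Primary 62H30; Secondary 62C20, 62G20.

## 1. Introduction

The members of a learning sample often come with probabilities in place of class labels. A patient has no confirmed diagnosis, but the prevalence of the disease in the patient's group is known. A ballot is secret, but the result in the voter's district is published. It is natural to ask that a classifier respect the direction of such evidence: if a member of the sample becomes more likely to belong to the first class, no new object should be moved to the second class as a result. We call such classifiers monotone. They include votes with nonnegative kernels, histogram rules, and nearest neighbour rules with nonnegative weights.

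Ivan'ko [1] studied the empirical Bayes classifier built from a nonnegative kernel and the mixture weights of Maĭboroda [2]. For two densities on a line that cross transversally, the excess risk is of order $N^{-4/5}$ and the Epanechnikov kernel is the best choice. For labelled samples in $\mathbf R^d$, the analogous rate $N^{-4/(d+4)}$ was obtained by Hall and Kang [3] and by Samworth [4], who found the optimal nonnegative nearest neighbour weights. Without assumptions on the crossing, the minimax rate under smoothness $\beta$ is $N^{-\beta/(2\beta+d)}$; see Yang [5] and Audibert and Tsybakov [6]. The bias of a nonnegative kernel does not improve once $\beta$ exceeds 2, so higher smoothness is usually exploited through negative weights [4, 6]. To our knowledge, monotone rules were known to be minimax only for $\beta\le2$.

We show that for classification the limit $\beta=2$ is not real. In dimensions $d\le3$, monotone classifiers are minimax up to a logarithmic factor for every finite $\beta$. In dimensions $d\ge4$ this remains true for $\beta\le3d/(d-2)$, but fails for large $\beta$. For infinitely smooth problems we find the exact exponent in every dimension. It equals $1/2$ for $d\le3$, $6/13$ for $d=4$, $3/7$ for $d=5$, and $4/(d+4)$ for $d\ge6$. These statements refer to the model of Section 2, in which smoothness is imposed on the weighted difference of the densities and there is no margin condition. For $d\ge4$ and finite $\beta>3d/(d-2)$, our upper and lower bounds do not match.

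The proof is geometric. A monotone classifier can rule out a hypothesis only by using the region where that hypothesis lies on the wrong side of the truth. We show that, apart from a small set of points, this region contains the intersection of two thin curved plates. Two plates of thickness $V$ have common volume of order $V^2$ when they cross, and of order $V^{(d+1)/2}$ when they touch. Touching is worse exactly when $d>3$.

Several ingredients have earlier sources. The bandwidth choice in Theorem 3.4 is a kernel version of the adaptive nearest neighbour rule of Balsubramani, Dasgupta, Freund and Moran [7]. Simultaneous one-sided tests are used as in multiscale testing [8]. Following the roots of a polynomial away from its singularities is in the spirit of the doubling charts of Friedland and Yomdin [9].

## 2. The setting of the problem

Put $\Re=[0,1]^d$ and $U=[-1,2]^d$. The two components have unknown densities $f_1,f_2$ on $\mathbf R^d$. The learning sample consists of independent pairs $(\xi_j,w_j)$, $j=1,\dots,N$. The concentrations $w_j\in[0,1]$ have a known nondegenerate law $\nu$ with mean $\bar w$. Given $w_j$, the vector $\xi_j$ has density $w_jf_1+(1-w_j)f_2$. A pair is recorded only if $\xi_j\in U$. In particular, the masses of $f_1$ and $f_2$ in the region of observation are unknown; our lower bounds use this.

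A new object belongs to class $k$ with known probability $\lambda_k>0$, where $\lambda_1+\lambda_2=1$. A classifier is a Borel function $T_N(x)\in\{1,-1\}$ of a point $x\in\Re$ and of the recorded pairs. The value $1$ stands for the first class. The Bayes classifier is the sign of

$$g=\lambda_1f_1-\lambda_2f_2 .$$

As in [3, 4], errors are counted on a compact set. Let $L_N$ be the conditional probability, given the sample, that the new object falls in $\Re$ and is misclassified by $T_N$. Let $L^*$ be the same probability for the Bayes classifier. Then

$$L_N-L^*=\int_\Re|g(x)|\,I\{T_N(x)g(x)<0\}\,dx. \tag{1}$$

**Definition 2.1.** A classifier is *monotone* if, for every $x$ and all positions of the recorded $\xi_j$, the value $T_N(x)$ is nondecreasing in each recorded $w_j$.

No linearity, locality or symmetry is required.

**Example 2.1.** Put $b=\lambda_1(1-\bar w)+\lambda_2\bar w$ and

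$$a(w)=\lambda_1-\lambda_2+\frac{b\,(w-\bar w)}{\operatorname{Var}w_1}.$$

This function is bounded and increasing. Since $\mathsf E\,a(w_1)w_1=\lambda_1$ and $\mathsf E\,a(w_1)(1-w_1)=-\lambda_2$, every bounded Borel function $\psi$ vanishing outside $U$ satisfies

$$\mathsf E\,a(w_j)\psi(\xi_j)=\int\psi g. \tag{2}$$

Let $K$ be a bounded even probability density supported in the unit ball, for instance the Epanechnikov kernel. For $0<h\le1$ put

$$\hat g_h(x)=\frac1{Nh^d}\sum_{j=1}^Na(w_j)K\left(\frac{\xi_j-x}h\right). \tag{3}$$

The sign of $\hat g_h$ is a monotone classifier. It is the classifier of [1] with the Gram matrix of the concentrations replaced by its expectation.

Fix $M\ge1$ and $0<\beta<\infty$, and let $m=\lceil\beta\rceil-1$. The class $\mathcal F_\beta$ consists of the pairs $(f_1,f_2)$ such that

- a1) $f_1,f_2\le M$ on $U$;
- a2) on $U$, the partial derivatives of $g$ of orders $0,\dots,m$ are bounded by $M$, and those of order $m$ are Hölder with exponent $\beta-m$ and constant $M$.

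To define $\mathcal F_\infty$, fix numbers $M_k\ge1$ and replace a2) by the requirement that, for every $k\ge0$, the derivatives of order $k$ be bounded by $M_k$ on $U$. Put

$$R_N(\beta)=\inf_{T_N}\sup_{\mathcal F_\beta}\mathsf E(L_N-L^*),\qquad R_N^\uparrow(\beta)=\inf_{T_N\text{ monotone}}\ \sup_{\mathcal F_\beta}\mathsf E(L_N-L^*).$$

**Remark 2.1.** All results also hold in the usual model of supervised classification, where no observations are discarded. There $\xi_j$ has a density $q\le M$ supported in $U$, the label $w_j\in\{0,1\}$ has regression function $\eta$, and $g=q(2\eta-1)$. Identity (2) holds with $a(w)=2w-1$, and in the lower bounds one takes $q$ uniform. Nothing else in the proofs changes.

## 3. Main result

Below, $N\ge2$, and $c,C$ denote positive constants that depend neither on $N$ nor on the densities in the class. Put

$$\rho_d=\min\left\{\frac12,\frac6{d+9},\frac4{d+4}\right\}=\begin{cases}1/2,&d\le3,\\ 6/(d+9),&3\le d\le6,\\ 4/(d+4),&d\ge6.\end{cases}$$

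**Theorem 3.1.** (i) *Let $d\le3$ and $0<\beta<\infty$, or let $d\ge4$ and $0<\beta\le3d/(d-2)$. Then*

$$cN^{-\beta/(2\beta+d)}\le R_N(\beta)\le R_N^\uparrow(\beta)\le CN^{-\beta/(2\beta+d)}\ln^3N .$$

(ii) *For every $d\ge1$,*

$$R_N(\infty)=N^{-1/2+o(1)},\qquad R_N^\uparrow(\infty)=N^{-\rho_d+o(1)}.$$

We derive this from one lower bound and two constructions.

**Theorem 3.2.** *For all $d\ge1$ and $0<\beta\le\infty$, we have $R_N^\uparrow(\beta)\ge cN^{-\rho_d}$. This bound holds even if $g$ is known to be a polynomial of degree at most four on $U$.*

**Theorem 3.3.** *For all $d\ge1$ and $2<\beta<\infty$,*

$$R_N^\uparrow(\beta)\le CN^{-\rho_d(\beta)}\ln^3N,\qquad \rho_d(\beta)=\frac{\rho_d\,\beta}{\beta-2+(d+4)\rho_d}.$$

The second construction is simple and does not use $\beta$ or $M$. Put

$$n=N/\ln^2N,\qquad \sigma_h=(nh^d)^{-1/2},\qquad H=\{h=2^{-i}:\ i=0,1,\dots,\ \sigma_h\le1\}.$$

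Let $T_N^K(x)$ be the sign of $\hat g_h(x)$ for the smallest $h\in H$ with $|\hat g_h(x)|>\sigma_h$. If there is no such $h$, put $T_N^K(x)=-1$.

**Theorem 3.4.** *Let $K$ be as in Example 2.1. The classifier $T_N^K$ is monotone, and for all $d\ge1$ and $0<\beta<\infty$ it satisfies*

$$\sup_{\mathcal F_\beta}\mathsf E(L_N-L^*)\le CN^{-\min\{\beta/(2\beta+d),\ 3/(d+4)\}}\ln^2N .$$

**Remark 3.1.** For $d\le2$ the minimum in Theorem 3.4 is always $\beta/(2\beta+d)$. Thus on the line and in the plane a single nonnegative kernel adapts to every finite smoothness.

**Remark 3.2.** By Theorem 3.2, monotonicity costs a power of $N$ when $\beta>24$ for $d=4$, when $\beta>15$ for $d=5$, and when $\beta>4d/(d-4)$ for $d\ge6$. We do not determine the exact exponent for $d\ge4$ and $3d/(d-2)<\beta<\infty$. The gap between our exponents is $O(1/\beta)$. The classifier of Theorem 3.3 depends on $\beta$ and $M$ and is not intended for practical computation.

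## 4. Level sets of polynomials

Here constants depend only on the dimension and on the bounds for the degrees, and in Theorem 4.1 also on $B$. We write $|A|$ for Lebesgue measure, $\|\cdot\|_2$ for the norm in $L_2(U)$, and $\|D^2u\|$ for the operator norm of the Hessian.

Given a dimension $k$ and a degree bound $m$, fix a finite set $\mathcal E$ of unit vectors in $\mathbf R^k$ on which no nonzero homogeneous polynomial of degree at most $m$ vanishes identically. For a complex polynomial $R\not\equiv0$ of degree at most $m$ and $x\in\mathbf R^k$, put

$$\delta_{R,e}(x)=\inf\{|s|:\ s\in\mathbf C,\ R(x+se)=0\},\qquad \delta_R(x)=\min\Big\{1,\min_{e\in\mathcal E}\delta_{R,e}(x)\Big\}.$$

**Lemma 4.1.** (i) *If $\delta_R(x)>0$, then $|R(z)/R(x)-1|\le1/2$ for all $z\in\mathbf C^k$ with $|z-x|\le c_0\delta_R(x)$.*

(ii) *For $s>0$, the set $\{x:|x|\le\sqrt d,\ \delta_R(x)\le s\}$ has measure at most $Cs$.*

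*The constants do not change if $\mathcal E$ is rotated.*

*Proof.* For $e\in\mathcal E$ we have $R(x+se)/R(x)=\prod_i(1-s/s_i)$ with $|s_i|\ge\delta_R(x)$. Hence the homogeneous part $R_l$ of degree $l$ of the polynomial $z\mapsto R(x+z)/R(x)$ satisfies $|R_l(e)|\le2^m\delta_R(x)^{-l}$. The maximum modulus over $\mathcal E$ is a norm on forms of degree $l$. Therefore $|R_l(z)|\le C(|z|/\delta_R(x))^l$, which gives (i).

On almost every line parallel to $e$, the polynomial $R$ has at most $m$ complex roots. The part of such a line where $\delta_{R,e}\le s$ has length at most $2ms$. Fubini's theorem gives (ii). □

**Lemma 4.2.** *Let $f$ be holomorphic and without zeros in a ball $|z-z_0|<r$ of $\mathbf C^k$. Suppose that $\sum_{l=0}^pA_lf^l=0$, where the $A_l$ are polynomials of degree at most $p$ with no common zero in the ball. Then for $|z-z_0|\le r/2$,*

$$|\nabla f(z)|\le C|f(z)|/r,\qquad |f(z)/f(z_0)-1|\le C|z-z_0|/r .$$

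*Proof.* Restrict $f$ to a disc of radius $r/2$ centred at $z$ in a complex line, and suppose that it is not constant there. It satisfies a nontrivial polynomial equation $A(s,f(s))=0$. Cancel all factors of $A(s,v)$ of the form $v-v_0$. Then $A(\cdot,v_0)\not\equiv0$ for every $v_0$, so $f$ takes each value at most $p$ times. Consequently the image of $\log f$ contains no disc of radius greater than $\pi p$.

By Bloch's theorem [10, Chapter XII], the image of a function $F$ holomorphic in the unit disc contains a disc of radius $c|F'(0)|$, with $c$ an absolute constant. Thus $|\nabla\log f(z)|\le C/r$. Integrating this bound gives the second inequality. □

Let $0<V\le1$. A *$V$-plate at $x$* is a set

$$\{y\in\mathbf R^d:\ |y-x|\le r,\ |u(y)|\le V/r\},$$

where $\sqrt V\le r\le1$ and $u$ is a $C^2$ function on the ball $|y-x|\le r$ such that

$$u(x)=0,\qquad|\nabla u(x)|=1,\qquad\|D^2u\|\le1/(10r).$$

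The ball of radius $\sqrt V$ about $x$ is a $V$-plate. Every $V$-plate contains a $V'$-plate at the same point for each $V'<V$.

**Lemma 4.3.** *Let $d\ge3$, $0<V\le1$, and let $P\not\equiv0$ be a real polynomial of degree at most $m$. There is a Borel set $W(P,V)\subset\Re$ of measure at most $CV\ln(2/V)$ with the following property. If $x\in\Re\setminus W(P,V)$, then $P(x)\ne0$ and $P/P(x)\ge1/2$ on some $V$-plate at $x$.*

*Proof.* We may assume that $P$ is not constant. Let $\Lambda$ be a large constant, chosen at the end. If $\Lambda V>1$, take $W(P,V)=\Re$. Assume now that $\Lambda V\le1$.

*Step 1. The exceptional set.* Rotate $\mathcal E$ so that the leading form of $P$ is nonzero at every $e\in\mathcal E$. For a given $e$, use orthonormal coordinates $y=(y',y_d)$ with last axis $e$. The distinct irreducible complex factors $Q$ of $P$ can be taken monic in $y_d$.

For a polynomial $R$, let $\operatorname{Res}(Q,R)(y')$ be the product of $R(y',\zeta)$ over the roots $\zeta$ of $Q(y',\cdot)$. This resultant is a polynomial in $y'$, and it is nonzero unless $Q$ divides $R$. Let $\Delta_e$ be the product of all $\operatorname{Res}(Q,\tilde Q)$ for distinct factors $Q,\tilde Q$, and of all $\operatorname{Res}(Q,\partial_jQ)$ with $1\le j\le d$ and $\partial_jQ\not\equiv0$. Then $\Delta_e$ is a nonzero polynomial of bounded degree in $d-1$ variables. Put

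$$W(P,V)=\bigcup_{e\in\mathcal E}\{x\in\Re:\ \delta_{\Delta_e}(x')\,\delta_{P,e}(x)\le\Lambda V\}.$$

For fixed $e$ and $x'$, the corresponding values of $x_d$ form a set of length at most $\min\{\sqrt d,\,2m\Lambda V/\delta_{\Delta_e}(x')\}$. Integrating in $x'$ with the help of Lemma 4.1(ii) gives the bound on the measure.

Let $x\in\Re\setminus W(P,V)$. Choose $e$ minimizing $\delta_{P,e}(x)$, and write $\delta=\delta_{P,e}(x)$ and $s=\delta_{\Delta_e}(x')$. Then $s\delta>\Lambda V$. If $\delta\ge s$, then $\delta_P(x)\ge\sqrt{\Lambda V}$. In this case Lemma 4.1(i) shows that the ball of radius $\sqrt V$ is a suitable plate, provided $\Lambda\ge c_0^{-2}$. From now on let $\delta<s$, so that $\delta=\delta_P(x)$.

*Step 2. The roots.* Take $c_0$ small enough to serve both $P$ and $\Delta_e$ in Lemma 4.1. Then $\Delta_e$ has no zeros in the complex ball $|y'-x'|<c_0s$. In this ball the distinct roots of $P(y',\cdot)$ are holomorphic functions $\zeta_i(y')$, and their differences have no zeros. If $\zeta_i$ is a root of $Q$, then $\partial_j\zeta_i=-\partial_jQ/\partial_dQ$ is either identically zero or nowhere zero.

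Lemma 4.2 applies to these differences and to the nonzero derivatives. Indeed, they satisfy respectively

$$\prod_{i,l}(f-\zeta_i+\zeta_l)=0,\qquad \prod_{\zeta:\,Q(y',\zeta)=0}\big(f\,\partial_dQ(y',\zeta)+\partial_jQ(y',\zeta)\big)=0 .$$

By symmetry in the roots, the coefficients of these equations are polynomials in $y'$ of bounded degree. The leading coefficients do not vanish in the ball.

Number the roots so that $|x_d-\zeta_1(x')|=\delta$. By Lemma 4.1(i), the function $f=x_d-\zeta_1$ has no zeros for $|y'-x'|<c_0\delta$. It satisfies $P(y',x_d-f)=0$, so Lemma 4.2 gives $|\nabla\zeta_1(x')|\le C$. Applying the lemma to the derivatives $\partial_j\zeta_1$ in the larger ball, we obtain

$$|\nabla\zeta_1|\le C,\qquad\|D^2\zeta_1\|\le C/s\qquad\text{for }|y'-x'|\le c_0s/2. \tag{4}$$

*Step 3. The plate.* Since $P$ is real, $\overline{\zeta_1(\overline{y'})}$ is one of the holomorphic roots, say $\zeta_*$. For real $y$ put

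$$\varphi=\operatorname{Re}\zeta_1=(\zeta_1+\zeta_*)/2,\qquad u_0(y)=y_d-x_d-\varphi(y')+\varphi(x').$$

For each $i$,

$$\big(y_d-\zeta_i(y')\big)-\big(x_d-\zeta_i(x')\big)=u_0(y)+(\varphi-\zeta_i)(y')-(\varphi-\zeta_i)(x').$$

At $x'$, both $\zeta_1$ and $\zeta_*$ are roots nearest to $x_d$. Hence both are within $2|x_d-\zeta_i(x')|$ of $\zeta_i(x')$. Lemma 4.2, applied to the differences, now yields

$$\left|\frac{y_d-\zeta_i(y')}{x_d-\zeta_i(x')}-1\right|\le\frac{|u_0(y)|}\delta+C\frac{|y'-x'|}s. \tag{5}$$

Put $u=u_0/|\nabla u_0(x)|$ and $r=c_1s$. By (4), we have $1\le|\nabla u_0(x)|\le C$. Choose $c_1\le\min\{1,c_0/2\}$ so small that, for $|y-x|\le r$, we have $\|D^2u\|\le1/(10r)$ and the last term in (5) is at most $1/(8m)$. This choice does not depend on $\Lambda$.

We have $r^2>c_1^2\Lambda V$. Also, $|u|\le V/r$ implies $|u_0|/\delta\le C/(c_1\Lambda)$. For large $\Lambda$, the pair $(u,r)$ therefore defines a $V$-plate on which the right side of (5) is at most $1/(4m)$. The ratio $P(y)/P(x)$ is a product of at most $m$ of the ratios in (5), so it differs from 1 by less than $1/2$. □

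**Lemma 4.4.** *Let $d\ge3$, and take two $V$-plates at $x$. There are orthonormal coordinates with origin $x$, a closed set $S\subset\mathbf R^{d-1}$ with $|S|\ge cV^{(d-1)/2}$, and a continuous function $\varphi$ on $S$ with the following property. For every $y'\in S$ we have $|(y',\varphi(y'))|\le1/2$, and the points $(y',\varphi(y')+s)$, $|s|\le V/4$, belong to both plates.*

*Proof.* Let the plates be given by $(u,r)$ and $(\tilde u,\tilde r)$, with $r\le\tilde r$. Direct the last axis along $\nabla\tilde u(0)$. In the ball of radius $r$, each of the two gradients differs from its value at the origin by at most $1/10$. So for $|y'|\le r/4$ the equation $\tilde u(y',\varphi(y'))=0$ defines a $C^2$ function with

$$|\varphi(y')|\le|y'|/9,\qquad\nabla\varphi(0)=0,\qquad|\nabla\varphi|\le1/9,\qquad\|D^2\varphi\|\le C/r .$$

Put $v(y')=u(y',\varphi(y'))$ and

$$S=\{y':\ |y'|\le r/4,\ |v(y')|\le V/(2r)\}.$$

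Since $V\le r\le\tilde r\le1$ and both gradients have norm at most $1.1$, the required inclusions hold. It remains to estimate $|S|$.

We have $v(0)=0$, $\theta:=|\nabla v(0)|\le1$, and $\|D^2v\|\le C_1/r$ for some $C_1\ge1$. If $\theta r\le\sqrt V$, Taylor's formula shows that $S$ contains the ball of radius $\sqrt V/(4C_1)$, which suffices.

Let $\theta r>\sqrt V$. Write $y'=(y_1,y'')$ with the first axis along $\nabla v(0)$, and put $r_1=\theta r/(10C_1)$. In the ball of radius $r_1$ we have $|\nabla v-\nabla v(0)|\le\theta/10$. Hence, for each $|y''|\le r_1/2$, the function $v(\cdot,y'')$ has a zero with $|y_1|\le r_1/18$. The interval around this zero of half-length $V/(40C_1\theta r)\le r_1/4$ lies in $S$. Therefore

$$|S|\ge c\,\frac V{\theta r}\,(\theta r)^{d-2}=cV(\theta r)^{d-3}\ge cV^{(d-1)/2}.\qquad\square$$

The point of the next theorem is that each exceptional set depends on one polynomial only.

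**Theorem 4.1.** *Fix $d\ge1$, $m$, and $B>0$, and let $\varepsilon>0$ be sufficiently small. To every real polynomial $P$ of degree at most $m$ with $\|D^2P\|\le B$ on $U$ one can assign a Borel set $W(P)\subset\Re$ so that*

$$\int_{W(P)}|P|\le C\varepsilon^{2\rho_d}\ln^2(1/\varepsilon), \tag{6}$$

*and, for any two such polynomials and any $x\in\Re\setminus(W(P)\cup W(Q))$,*

$$P(x)>0>Q(x)\quad\Longrightarrow\quad\|(P-Q)_+\|_2>2\varepsilon. \tag{7}$$

*Proof.* It is enough to treat $B=1$ and to obtain the lower bound $c\varepsilon$ in (7). The general case follows on dividing the polynomials by $B$ and multiplying $\varepsilon$ by a constant.

Put $t_*=\varepsilon^{4/(d+4)}$. For $\varepsilon\le t\le t_*$ define

$$V(t)=\begin{cases}\varepsilon/t,&d\le2,\\ \min\big\{(\varepsilon^2t^{-2})^{2/(d+1)},\ (\varepsilon^2t^{-5/2})^{2/(d-1)}\big\},&d\ge3.\end{cases}$$

This function is decreasing and at most 1. For $d\ge3$ take the sets $W(P,V)$ from Lemma 4.3. For $d\le2$ put $W(P,V)=\{x\in\Re:\delta_P(x)\le V\}$, which has measure at most $CV$. Let $W(0)=\Re$, and for $P\not\equiv0$ let

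$$W(P)=\{x\in\Re:|P(x)|\le\varepsilon\}\ \cup\ \bigcup_t\{x\in W(P,V(t)):\ t<|P(x)|\le2t\}.$$

Here $t$ runs over the levels $2^j\varepsilon<t_*$, $j\ge0$.

*Proof of (6).* There are $O(\ln(1/\varepsilon))$ levels, and each contributes at most $CtV(t)\ln(1/\varepsilon)$. It suffices to show that $tV(t)\le\varepsilon^{2\rho_d}$. This is clear for $d\le2$.

For $d\ge3$, the two expressions in the definition of $V(t)$ coincide at $t_1=\varepsilon^{8/(d+9)}\in[\varepsilon,t_*]$, where both equal $\sqrt{t_1}$. On each side of $t_1$ the function $tV(t)$ is a multiple of a power of $t$. Its maximum is therefore attained at $\varepsilon$, $t_1$, or $t_*$. Since $V(t_*)\le t_*$, the values at these points are at most

$$\varepsilon,\qquad\varepsilon^{12/(d+9)},\qquad\varepsilon^{8/(d+4)}.$$

The largest of these numbers is $\varepsilon^{2\rho_d}$.

*Proof of (7).* Put $F=P-Q$. Since $\|D^2F\|\le2$ on $U$,

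$$F(y+z)\ge F(y)-|z|^2\qquad\text{if }y,\ y+z\in U\text{ and }z\cdot\nabla F(y)\ge0. \tag{8}$$

If $F(x)\ge t_*$, then $F\ge t_*/2$ on a half-ball of radius $\sqrt{t_*/2}$. Thus $\|F_+\|_2^2\ge ct_*^{2+d/2}=c\varepsilon^2$.

Otherwise $P(x)$ and $|Q(x)|$ both lie in $(\varepsilon,t_*)$. Let $t$ be the larger of their two levels, and put $V=V(t)$. If $d\le2$, Lemma 4.1(i) gives $F\ge t/2$ on a ball of radius $cV$. Hence $\|F_+\|_2^2\ge ct^2V^2=c\varepsilon^2$.

Let $d\ge3$. Because $V(\cdot)$ is decreasing, there are two $V$-plates at $x$ on which $P/P(x)\ge1/2$ and $Q/Q(x)\ge1/2$, respectively. On their intersection $F\ge t/2$. Lemma 4.4 gives

$$\|F_+\|_2^2\ge ct^2V^{(d+1)/2}. \tag{9}$$

Next, start at any point $(y',\varphi(y'))$ with $y'\in S$. Move along the last axis in a direction in which the derivative of $F$ at that point is nonnegative. The segment of length $\sqrt t/2$ stays in $U$, and $F\ge t/4$ on it by (8). By Fubini's theorem,

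$$\|F_+\|_2^2\ge ct^{5/2}V^{(d-1)/2}. \tag{10}$$

By the definition of $V(t)$, one of the right sides of (9) and (10) equals $c\varepsilon^2$. □

## 5. Proof of the main result

We begin with a family of distributions for the lower bounds. Put $q=b/(2\cdot3^d)$ and $\gamma=q\min(\lambda_1,\lambda_2)/2$. For a Borel function $g$ on $U$ with $|g|\le\gamma$, define on $U$

$$f_1=\frac{q\lambda_2+(1-\bar w)g}b,\qquad f_2=\frac{q\lambda_1-\bar wg}b .$$

These functions lie between $\gamma/b$ and $3^{-d}$, so they extend to probability densities on $\mathbf R^d$. They satisfy $\lambda_1f_1-\lambda_2f_2=g$ on $U$. Denote the law of the recorded sample by $\mathsf P_g$.

**Lemma 5.1.** *Let $|g_1|,|g_2|\le\gamma$. The total variation distance between $\mathsf P_{g_1}$ and $\mathsf P_{g_2}$ is at most $C\sqrt N\|g_1-g_2\|_2$. Moreover, for every monotone classifier and every $x\in\Re$,*

$$\mathsf P_{g_1}\{T_N(x)=-1\}+\mathsf P_{g_2}\{T_N(x)=1\}\ge1-C\sqrt N\,\|(g_1-g_2)_+\|_2. \tag{11}$$

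*Proof.* On $U\times[0,1]$, one pair has density

$$b^{-1}\big[q(w\lambda_2+(1-w)\lambda_1)+(w-\bar w)g(y)\big]\ge\gamma/b$$

with respect to $dy\,\nu(dw)$. The marginal density of $\xi_j$ on $U$ is $q$ for every $g$, so the probability of being recorded does not depend on $g$. The Kullback–Leibler divergence for one observation is at most the $\chi^2$ divergence, and hence at most $C\|g_1-g_2\|_2^2$. Pinsker's inequality proves the first assertion.

Since $\int_{w>v}(w-\bar w)\,\nu(dw)\ge0$ for all $v$, the conditional law of $w_j$ given $\xi_j=y$ is stochastically increasing in $g(y)$. Put $g_0=\min(g_1,g_2)$. The samples under $g_0$ and $g_2$ can be coupled so that the positions coincide and each concentration under $g_0$ is at most the corresponding one under $g_2$. Therefore

$$\mathsf P_{g_0}\{T_N(x)=1\}\le\mathsf P_{g_2}\{T_N(x)=1\}.$$

Now apply the first assertion to $g_1$ and $g_0$, whose difference is $(g_1-g_2)_+$. □

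*Proof of Theorem 3.2.* The constants $g=\pm cN^{-1/2}$ and the first assertion of Lemma 5.1 give the bound $cN^{-1/2}$ for all classifiers.

For the other two bounds, let $(\alpha,v)$ be uniform on $[-30d,30d]\times[10,20]^d$, and put

$$u^\pm(y)=\alpha+v\cdot y\pm|y|^2 .$$

For fixed $x\in\Re$ and either sign, rewrite this function as

$$u^\pm_{s,p}(y)=s+p\cdot(y-x)\pm|y-x|^2 .$$

The map $(\alpha,v)\mapsto(s,p)$ preserves Lebesgue measure, and its image contains $[-1,1]\times[12,18]^d$. We use two priors, neither of which depends on $x$. In both, the constant $\kappa>0$ is so small that $|g|\le\gamma$ and all derivatives of $g$ are bounded by 1 on $U$. By (1), it suffices to bound the prior mean of $|g(x)|\,\mathsf P_g\{T_N(x)g(x)<0\}$ from below, uniformly in $x$.

Under the first prior, $g$ is $\kappa u^-$ or $\kappa u^+$ with equal probabilities. For $s\in[t,2t]$ and $p\in[12,18]^d$, pair $g_1=\kappa u^-_{s,p}$ with $g_2=\kappa u^+_{-s,p}$. Then $g_1(x)=-g_2(x)\ge\kappa t$ and

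$$g_1(y)-g_2(y)=2\kappa(s-|y-x|^2),\qquad\|(g_1-g_2)_+\|_2^2\le Ct^{2+d/2}.$$

Take $t=cN^{-2/(d+4)}$ with $c$ so small that the right side of (11) is at least $1/2$. Integration over $(s,p)$ gives a lower bound of order $t^2$, that is, $N^{-4/(d+4)}$.

Under the second prior, $g$ is $\kappa(t^2-(u^+)^2)$ or $\kappa((u^-)^2-t^2)$ with equal probabilities, where $0<t\le1$. Pair the functions $g_1,g_2$ of these two forms that have the same $(s,p)$, with $|s|\le t/2$ and $p\in[12,18]^d$. Then $g_1(x)=-g_2(x)\ge3\kappa t^2/4$ and

$$g_1(y)-g_2(y)=2\kappa\big(t^2-(s+p\cdot(y-x))^2-|y-x|^4\big).$$

This difference is positive only in the intersection of a slab of width $Ct$ with a ball of radius $\sqrt t$. Hence

$$\|(g_1-g_2)_+\|_2^2\le Ct^4\cdot t^{1+(d-1)/2}=Ct^{(d+9)/2}.$$

Take $t=cN^{-2/(d+9)}$, apply (11), and integrate over $(s,p)$. The resulting bound is of order $t^3$, that is, $N^{-6/(d+9)}$. □

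*Proof of Theorem 3.3.* We may assume that $N$ is large. Recall that $n=N/\ln^2N$. Choose $\ell\asymp n^{-\rho_d(\beta)/\beta}$ with $1/\ell$ an integer, and put $\varepsilon=(n\ell^{d+4})^{-1/2}$. Then

$$\varepsilon^{2\rho_d}\asymp\ell^{\beta-2},\qquad N^{-1/2}\le\varepsilon\to0. \tag{12}$$

Partition $\Re$ into cubes $x_0+\ell\Re$, assigning common boundaries arbitrarily. We define the classifier on one such cube. Put $G(z)=\ell^{-2}g(x_0+\ell z)$ for $z\in U$.

Let $\mathcal P$ be the set of polynomials of degree at most $m$ that satisfy $\|D^2P\|\le B$ on $U$ and whose coefficients are multiples of $1/N$ bounded by $B\ell^{-2}$. It has at most $N^C$ elements. The Taylor coefficients of $G$ of order $k\le m$ are $O(\ell^{k-2})$, and the Taylor remainder on $U$ is $O(\ell^{\beta-2})$. Round the coefficients and shift the constant term. For a sufficiently large constant $B$, this gives $P^-,P^+\in\mathcal P$ such that

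$$P^-\le G\le P^+,\qquad P^+-P^-\le C\ell^{\beta-2}\qquad\text{on }U. \tag{13}$$

Let $\Psi$ be the set of functions $\psi=(P-Q)_+I_U$ with $P,Q\in\mathcal P$ and $\|\psi\|_2\ge\varepsilon$. For $\psi\in\Psi$ put

$$\hat G(\psi)=\frac1{N\ell^{d+2}}\sum_ja(w_j)\,\psi\left(\frac{\xi_j-x_0}\ell\right).$$

Call $P\in\mathcal P$ *accepted* if

$$\hat G(\psi)\ge\int\psi P-\varepsilon\|\psi\|_2\qquad\text{for all }\psi\in\Psi .$$

With $W(P)$ from Theorem 4.1, set $T_N(x_0+\ell z)=1$ if some accepted $P$ has $P(z)>0$ and $z\notin W(P)$. Otherwise set $T_N(x_0+\ell z)=-1$. All $\psi$ are nonnegative and $a$ is increasing, so raising a concentration can only enlarge the set of accepted polynomials. Thus $T_N$ is monotone.

By (2), $\mathsf E\hat G(\psi)=\int\psi G$. The summands $a(w_j)\psi((\xi_j-x_0)/\ell)$ are bounded by $C\ell^{-2}$, and by a1) their total variance is at most $CN\ell^d\|\psi\|_2^2$. Since $\|\psi\|_2\ge\varepsilon$, Bernstein's inequality gives

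$$\mathsf P\Big\{\Big|\hat G(\psi)-\int\psi G\Big|>\varepsilon\|\psi\|_2\Big\}\le2\exp(-cN\ell^{d+4}\varepsilon^2)=2\exp(-c\ln^2N).$$

Outside an event of probability $O(1/N)$, no such deviation occurs for any cube or any $\psi$. That event contributes $O(1/N)$ to the risk, and we work on its complement.

By (13), $P^-$ is accepted. Moreover, every accepted $P$ satisfies

$$\|(P-P^+)_+\|_2\le2\varepsilon. \tag{14}$$

Indeed, let $\psi=(P-P^+)_+I_U$. Either $\|\psi\|_2<\varepsilon$, or $\psi\in\Psi$ and

$$\|\psi\|_2^2=\int\psi(P-P^+)\le\int\psi(P-G)\le2\varepsilon\|\psi\|_2 .$$

Suppose that the classifier errs at $x_0+\ell z$. If $G(z)>0$, then $P^-(z)\le0$ or $z\in W(P^-)$, because $P^-$ is accepted. If $G(z)<0$, then $P^+(z)\ge0$ or $z\in W(P^+)$, since otherwise (7) contradicts (14). By (13), (6), and (12), the integral of $|G|$ over the misclassified $z\in\Re$ is at most

$$C\ell^{\beta-2}+\int_{W(P^-)}|P^-|+\int_{W(P^+)}|P^+|\le C\ell^{\beta-2}\ln^2N .$$

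Multiplying by $\ell^{d+2}$ and summing over the $\ell^{-d}$ cubes, we obtain $L_N-L^*\le C\ell^\beta\ln^2N$. Finally, $\rho_d(\beta)\le1/2$, so $\ell^\beta\le CN^{-\rho_d(\beta)}\ln N$. □

*Proof of Theorem 3.4.* We have $T_N^K(x)=1$ exactly when there is $h\in H$ such that $\hat g_h(x)>\sigma_h$ and $\hat g_{h'}(x)\ge-\sigma_{h'}$ for all smaller $h'\in H$. This property is preserved when a concentration increases, so the classifier is monotone.

Let $N$ be large, and write $g_h=\mathsf E\hat g_h$. Fix $x\in\Re$. By Bernstein's inequality, with probability $1-O(1/N)$, uniformly in $x$,

$$|\hat g_h(x)-g_h(x)|\le\sigma_h/2\qquad\text{for all }h\in H. \tag{15}$$

Put $\tau=n^{-\beta/(2\beta+d)}$, and let $C_1\ge3$ be a large constant. The points with $|g|\le C_1\tau$ contribute at most $C_1\tau$ to (1). Divide the remaining points into $O(\ln N)$ sets $\{t<|g|\le2t\}$, where $t=2^jC_1\tau\le M$.

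For such a level $t$, let $h_t$ be the smallest $h\in H$ with $\sigma_h\le t/3$. Then

$$h_t\asymp(nt^2)^{-1/d},\qquad h_t^\beta/t\asymp(\tau/t)^{(2\beta+d)/d}. \tag{16}$$

Suppose that $t<|g(x)|\le2t$, that (15) holds, and that $|g_h(x)-g(x)|\le t/2$ for all $h\le h_t$. Then no estimator with $h\le h_t$ crosses its threshold with the wrong sign, and the one with $h=h_t$ crosses it with the right sign. Hence $x$ is classified correctly.

It remains to measure the set where this bias condition fails. Since $K$ is even, Taylor's formula gives

$$|g_h(x)-g(x)|\le Ch^\beta+C\sum_{2\le k<\beta}h^k\max_{e\in\mathcal E}|\partial_e^kg(x)|,$$

with $\mathcal E$ as in Section 4. For large $C_1$, relation (16) gives $h_t^\beta\le t$ and makes the first term at most $t/4$ for $h\le h_t$. This completes the proof for $\beta\le2$. For $\beta>2$, the condition can fail only on the sets

$$A_{k,e}=\{x\in\Re:\ |g(x)|\le2t,\ |\partial_e^kg(x)|\ge\mu\},\qquad\mu=cth_t^{-k},\quad2\le k<\beta .$$

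If such a set is nonempty, then $\mu\le C$. In that case $t\le Ch_t^2$, that is, $t\le Cn^{-2/(d+4)}$.

Consider a chord of $\Re$ parallel to $e$. Divide it into $O(\mu^{-1/(\beta-k)})$ intervals on each of which $\partial_e^kg$ is within $\mu/4$ of a polynomial of degree at most $m$. On each interval, the set where this polynomial has modulus at least $3\mu/4$ consists of boundedly many subintervals. They cover the points of $A_{k,e}$, and $|\partial_e^kg|\ge\mu/2$ on them.

On one such subinterval, let $\omega$ be the measure of $\{|g|\le2t\}$. We use the classical sublevel set argument (see [11]). If $\omega>0$, this set contains $k+1$ points at mutual distances at least $\omega/(k+1)$. The $k$th divided difference of $g$ at these points has modulus at most $Ct\omega^{-k}$ and at least $\mu/(2\,k!)$. Thus $\omega\le C(t/\mu)^{1/k}\le Ch_t$. By Fubini's theorem,

$$|A_{k,e}|\le Ch_t\,\mu^{-1/(\beta-k)}\le C(h_t^\beta/t)^{1/(\beta-k)}\le C(h_t^\beta/t)^{1/(\beta-2)}.$$

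The contribution of level $t$ is therefore at most $Ct(h_t^\beta/t)^{1/(\beta-2)}$. By (16), for fixed $n$ this is comparable to a multiple of a power of $t$. It is enough to evaluate it at the two ends of the range. At $t\asymp\tau$ it is $O(\tau)$. At $t\asymp n^{-2/(d+4)}$ we have $h_t\asymp\sqrt t$, and it is $O(n^{-3/(d+4)})$. Summing over the levels gives

$$\mathsf E(L_N-L^*)\le Cn^{-\min\{\beta/(2\beta+d),\,3/(d+4)\}}\ln N .$$

The exponent is less than $1/2$, so replacing $n$ by $N$ costs at most one more factor $\ln N$. □

*Proof of Theorem 3.1.* We first check that the classical unrestricted bounds hold in our model. Let $\beta<\infty$. Use in (3) a bounded signed kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,m$. By (1), the sign of this estimator has risk at most

$$\int_\Re\mathsf E|\hat g_h-g|\le C\big(h^\beta+(Nh^d)^{-1/2}\big).$$

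Thus $R_N(\beta)\le CN^{-\beta/(2\beta+d)}$.

Conversely, divide $\Re$ into cubes $x_i+\ell\Re$ with $\ell\asymp N^{-1/(2\beta+d)}$. Take

$$g(y)=\kappa\ell^\beta\sum_i\pm\chi\big((y-x_i)/\ell\big)$$

with independent uniform signs, where $\chi\ge0$ is a nonzero smooth function supported in the interior of $\Re$. For small $\kappa$ these functions satisfy a2). By Lemma 5.1, changing one sign changes $\mathsf P_g$ by at most $1/2$ in total variation. Hence each cube contributes at least $c\ell^{\beta+d}$ to the mean risk of any classifier, and $R_N(\beta)\ge cN^{-\beta/(2\beta+d)}$.

If $\beta(d-2)\le3d$, then $\beta/(2\beta+d)\le3/(d+4)$, and the upper bound in (i) follows from Theorem 3.4. The remaining case is $d=3$, $\beta>9$. It follows from Theorem 3.3, since $\rho_3(\beta)=\beta/(2\beta+3)$.

For (ii), note that $\mathcal F_\infty\subset\mathcal F_\beta$ for each finite $\beta$, with a suitable $M$. As $\beta\to\infty$, we have $\beta/(2\beta+d)\to1/2$ and $\rho_d(\beta)\to\rho_d$. This gives both upper bounds. The lower bounds $R_N(\infty)\ge cN^{-1/2}$ and $R_N^\uparrow(\infty)\ge cN^{-\rho_d}$ were obtained in the proof of Theorem 3.2. □
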